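\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\vv}{{\bm v}}
\newcommand{\uu}{{\bm u}}
\newcommand{\nn}{{\bm n}}
\newcommand{\ee}{{\bm e}}
\newcommand{\mm}{{\bm m}}
\newcommand{\BB}{{\bm B}}
\newcommand{\Om}{\varOmega}
\newcommand{\Ga}{\varGamma}
\newcommand{\HH}{\mathcal H}
\newcommand{\WW}{\mathcal W}
\newcommand{\RR}{\mathcal R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ddt}{\frac{\rm d}{{\rm d}t}}
\newcommand{\e}{{\rm e}}
\DeclareMathOperator{\Div}{div}

\title[Non-unique flows of semi-compressible fluids]{Non-unique finite-energy flows of semi-compressible fluids in three dimensions and a gap in their optimal control}
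\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
In Roub\'\i\v cek's semi-compressible fluids, the pressure is convected by the flow and diffuses. We show that their control-to-state mapping can be multivalued in three dimensions. For all positive material constants, every bounded Lipschitz domain and every square-integrable control, including zero, an $L^2$-dense set of initial conditions with a point singularity admits a continuum of weak solutions on a short time interval. When the quadratic pressure term has the sign that balances the energy, these solutions satisfy the energy equality there and continue as global Leray--Hopf solutions. A mass inequality, valid for all regular flows, excludes half of the family and leaves a continuum. As a consequence, for suitable data and targets, the optimal values of pressure-tracking problems for multipolar fluids do not converge to the optimal value over Leray--Hopf solutions as the hyperviscosity vanishes.
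\end{abstract}

\maketitle

\section{Introduction}

Optimality conditions for controlled flows are usually derived from a single-valued control-to-state mapping. For \emph{semi-compressible fluids}, a model of slightly compressible liquids introduced by T.~Roub\'\i\v cek \cite{R20}, this was done in \cite{R21} in two dimensions. Uniqueness of weak solutions in three dimensions is among the stated aims of both papers, but it is reached there only after adding a higher-order (multipolar) viscosity. For the simple, Newtonian model it was left undecided. We show that it fails, and that the multipolar control problem need not approximate the simple one.

For the incompressible Navier--Stokes system, H.~Jia and V.~\v Sver\'ak \cite{JS} reduced non-uniqueness of Leray--Hopf solutions to spectral properties of forward self-similar flows. Their scenario was realized with a singular force in \cite{ABC}, also on bounded domains \cite{ABC2}, and without force by computer-assisted proofs \cite{HWY,CIJP}. An analytic construction by a cascade of swirls is given in \cite{HQSZ}. Compressible gases are treated in \cite{DK} through angular instabilities of a rotating flow. These results do not transfer to semi-compressible fluids, whose pressure obeys a parabolic equation of its own. Closest to our method are \cite{GHLL,LP}, where radial self-similar solutions of the semilinear heat equation and of the Keller--Segel system are shown to be unstable by ODE arguments.

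We take any bounded Lipschitz domain in $\R^3$, any positive material constants and any $L^2$-control. The initial conditions are $H^1$-data to which a localized radial outflow $a(x{-}x_0)/|x{-}x_0|^2$ with large $a$ is added. They form a dense subset of $L^2$. We prove the following.
\begin{enumerate}
\item[$(\alpha)$] On a short time interval, there are distinct weak solutions, indexed by $c\in[-1,1]$, with the same data and control. They have the regularity for which two-dimensional uniqueness is stated in \cite{R21} (Theorem~\ref{thm-main}).
\item[$(\beta)$] If the quadratic pressure term has the energy-balancing sign, they satisfy the energy equality on that interval and continue as Leray--Hopf solutions up to any time horizon. The sign is discussed in Section~\ref{sec-model}.
\item[$(\gamma)$] Regular flows do not increase the mass $\int\e^{\beta p}\dd x$, where $p$ is the pressure and $\beta$ the compressibility. If the initial mass is finite, our solutions stay below it exactly when $c\le0$. So this admissibility condition does not restore uniqueness (Theorem~\ref{thm-mass}).
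\item[$(\delta)$] For the energy-balancing sign, finite initial mass and suitable targets, the quadratic control problem of \cite{R21} with pressure tracking has a Lavrentiev-type gap. The multipolar optimal values exceed the optimal value over Leray--Hopf solutions by an amount independent of the hyperviscosity (Theorem~\ref{thm-gap}).
\end{enumerate}

The instability comes from the convection of the pressure, which is the term that distinguishes semi-compressible fluids from the older artificial-compressibility models. Without pressure, the momentum equation has the explicit expanding solution $\vv$ below, and the equation $\dot q+\vv{\cdot}\nabla q=\kappa\Delta q$ then has an explicit solution too:
\begin{equation}\label{explicit}
\vv=\frac25\,\frac xt\,,\qquad q=t^{-3/10}\exp\Big({-}\frac{|x|^2}{20\kappa t}\Big).
\end{equation}
This $q$ emerges from zero in $L^2$ and is less singular than the scale-invariant size $t^{-1/2}$. It is therefore an unstable mode. We show that it persists on self-similar flows which decay at infinity. To pass from this mode to non-uniqueness we follow the strategy of \cite{JS,ABC}. The splitting into an inner and an outer problem is as in \cite{ABC2}, and the treatment of possible further unstable modes by a spectral projection is as in \cite{JS,HWY}.

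Section~\ref{sec-model} presents the model with its energy and mass inequalities. Section~\ref{sec-profile} constructs the expanding flow and its mode, and Section~\ref{sec-state} proves non-uniqueness. Section~\ref{sec-control} deals with the mass criterion and with optimal control. Section~\ref{sec-rem} collects variants and limitations.

\section{Semi-compressible fluids}\label{sec-model}

Let $\Om\subset\R^3$ be a bounded Lipschitz domain with boundary $\Ga$ and normal $\nn$, and let $I=[0,T]$. A dot stands for the time derivative, $\ee(\vv)$ for the symmetric gradient and the subscript {\sc t} for the tangential part. With constants $\varrho,\nu,\beta,\gamma>0$, $b\ge0$ and $\sigma\in\{-1,1\}$, the velocity $\vv$ and the pressure $p$ respond to the control $\uu$ through
\begin{subequations}\label{sys}
\begin{align}
&\varrho\dot\vv+\varrho(\vv{\cdot}\nabla)\vv+\frac\varrho2(\Div\vv)\vv-\Div(\nu\ee(\vv))
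+\nabla\Big(p+\sigma\frac\beta2p^2\Big)=\uu&&\text{on }I{\times}\Om,\label{sys-v}\\
&\beta(\dot p+\vv{\cdot}\nabla p)+\Div\vv=\gamma\Delta p&&\text{on }I{\times}\Om,\label{sys-p}\\
&[\nu\ee(\vv)\nn]_{\text{\sc t}}+b\vv_{\text{\sc t}}=0,\quad\nn{\cdot}\vv=0,\quad\nn{\cdot}\nabla p=0&&\text{on }I{\times}\Ga,\\
&\vv(0)=\vv_0,\quad p(0)=p_0&&\text{on }\Om.
\end{align}
\end{subequations}
The force $\frac\varrho2(\Div\vv)\vv$ is due to R.~Temam \cite{Te}. When \eqref{sys-v} is tested by $\vv$ and \eqref{sys-p} by $p$, the cubic terms add up to $(1{+}\sigma)\beta\int_\Om p\,\vv{\cdot}\nabla p\dd x$. For $\sigma=-1$, the energy $E(t)=\int_\Om\frac\varrho2|\vv(t)|^2+\frac\beta2p(t)^2\dd x$ thus formally satisfies
\begin{equation}\label{energy}
E(t)+\int_0^t\!\!\int_\Om\nu|\ee(\vv)|^2+\gamma|\nabla p|^2\dd x\dd s+\int_0^t\!\!\int_\Ga b|\vv|^2\dd S\dd s
=E(0)+\int_0^t\!\!\int_\Om\uu{\cdot}\vv\dd x\dd s.
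\end{equation}
The system is printed in \cite{R21} with $\sigma=1$, whereas the balance \eqref{energy} used there requires $\sigma=-1$. Our construction works for both signs.

We write $\|\cdot\|_r$ for the spatial $L^r$-norm and put $\mu=\nu/\varrho$, $\kappa=\gamma/\beta$, $z=(\vv,p)$,
\[
\HH=L^2(\Om;\R^4),\qquad\WW=\{z\in H^1(\Om;\R^4);\ \nn{\cdot}\vv|_\Ga=0\}.
\]
Then \eqref{sys} takes the form
\begin{equation}\label{abstract}
\dot z+Az+Kz+N(z,z)=(\uu/\varrho,0),\qquad z(0)=z_0:=(\vv_0,p_0),
\end{equation}
where $Kz=(\nabla p/\varrho,\Div\vv/\beta)$ and
\begin{align*}
\langle Az,\tilde z\rangle&=\int_\Om\mu\,\ee(\vv){:}\ee(\tilde\vv)+\kappa\nabla p{\cdot}\nabla\tilde p\dd x+\int_\Ga\frac b\varrho\,\vv{\cdot}\tilde\vv\dd S,\\
N(z,\tilde z)&=\Big((\vv{\cdot}\nabla)\tilde\vv+\frac12(\Div\tilde\vv)\vv+\frac{\sigma\beta}\varrho\,p\nabla\tilde p\,,\ \vv{\cdot}\nabla\tilde p\Big).
\end{align*}
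By Korn's inequality, $A$ induces a nonnegative self-adjoint operator on $\HH$ with form domain $\WW$. It acts on $\vv$ and $p$ separately. The H\"older and Sobolev inequalities give
\begin{equation}\label{N-est}
\|N(z,\tilde z)\|_{3/2}\le C\|z\|_{H^1}\|\tilde z\|_{H^1},\qquad
\|N(z,z)\|_{6/5}\le C\|z\|_2^{1/2}\|z\|_{H^1}^{3/2}.
\end{equation}

A \emph{weak solution} is a weakly continuous $z:I\to\HH$ with $z\in L^2(I;\WW)$ which satisfies \eqref{abstract} in $L^{4/3}(I;\WW^*)$. For $\sigma=-1$, it is a \emph{Leray--Hopf solution} if \eqref{energy} holds with ``$\le$'' for all $t\in I$. Weak solutions of \eqref{sys-p} alone, with $\vv$ given and $\nn{\cdot}\nabla p=0$, are defined in the same way.

If $\gamma$ were zero, \eqref{sys-p} would be the continuity equation for the relative density $\e^{\beta p}$. For $\gamma>0$, one expects the \emph{mass inequality}
\begin{equation}\label{mass}
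\int_\Om\e^{\beta p(t)}\dd x\le\int_\Om\e^{\beta p_0}\dd x .
\end{equation}

\begin{lemma}[Mass inequality for regular velocities]\label{lem-mass}
Let $\vv\in L^4(I;H^1(\Om;\R^3))$ with $\nn{\cdot}\vv=0$ on $\Ga$, and let $p$ be a weak solution of \eqref{sys-p} with $p(0)=p_0$. Then \eqref{mass} holds for all $t\in I$.
\end{lemma}

\begin{proof}
We have $p\in L^2(I;H^1)\cap L^4(I;L^3)$ and $\dot p\in L^2(I;(H^1)^*)+L^{4/3}(I;L^{3/2})$. These spaces are in duality. Mollification in time therefore gives $p\in C(I;L^2)$ and, for $F\in C^2(\R)$ with $F''$ bounded,
\[
\ddt\int_\Om F(p)\dd x+\kappa\int_\Om F''(p)|\nabla p|^2\dd x=\int_\Om\Big(F(p)-\frac{F'(p)}\beta\Big)\Div\vv\dd x.
\]
Let $F_k(s)=\e^{\beta s}$ for $s\le k$, continued for $s>k$ by its second-order Taylor polynomial at $k$. Then
\[
F_k(s)\le\e^{\beta s},\qquad(F_k')^2\le2F_kF_k'',\qquad0\le F_k-F_k'/\beta\le F_k1_{(k,\infty)}.
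\]
With $G=F_k(p)^{1/2}$ and $\alpha_k=\|1_{\{p>k\}}\Div\vv\|_2$, the Gagliardo--Nirenberg and Young inequalities yield
\[
\ddt\|G\|_2^2+2\kappa\|\nabla G\|_2^2\le\alpha_k\|G\|_4^2\le2\kappa\|\nabla G\|_2^2+C(\alpha_k+\alpha_k^4)\|G\|_2^2 .
\]
Since $\alpha_k\to0$ in $L^4(I)$ as $k\to\infty$, Gronwall's inequality and Fatou's lemma give \eqref{mass}.
\end{proof}

\begin{proposition}[Existence and conditional uniqueness]\label{prop-ex}
Let $z_0\in\HH$ and $\uu\in L^2(I{\times}\Om;\R^3)$.
\begin{enumerate}
\item[(i)] If $\sigma=-1$, there is a Leray--Hopf solution satisfying \eqref{mass} on $I$.
\item[(ii)] For either sign, at most one weak solution belongs to $L^4(I;\WW)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Use the Galerkin method with $k$ velocity and $l$ pressure eigenfunctions of $A$. The approximations satisfy \eqref{energy}. They are thus bounded in $L^\infty(I;\HH)\cap L^2(I;\WW)$, and their time derivatives are bounded in $L^{4/3}(I;\WW^*)$ by \eqref{N-est}. By the Aubin--Lions theorem, subsequences converge strongly in $L^2(I;L^3)$ and weakly in $\HH$ at each time. This suffices to pass to the limit in the equation and in the energy inequality. Let first $l\to\infty$. The limit has a finite-dimensional velocity and solves \eqref{sys-p}, so Lemma~\ref{lem-mass} applies. Then let $k\to\infty$; \eqref{mass} is preserved by weak lower semicontinuity.

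(ii) The difference $z=z_1-z_2$ of two such solutions is a legitimate test function. The nonlinear terms contribute at most $C(\|z_1\|_{H^1}{+}\|z_2\|_{H^1})\|z\|_{H^1}^{3/2}\|z\|_2^{1/2}$, and the Young and Gronwall inequalities give $z=0$.
\end{proof}

\section{An expanding flow and its pressure mode}\label{sec-profile}

In this section we work on $\R^3$. Under the scaling $z\mapsto\ell z(\ell^2t,\ell x)$, the term $Kz$ is of lower order at small scales. Dropping it and taking $p=0$ and $\uu=0$ leaves
\begin{equation}\label{toy}
\dot\vv+(\vv{\cdot}\nabla)\vv+\tfrac12(\Div\vv)\vv=\mu\Div\ee(\vv).
\end{equation}
Radial solutions of systems of this form were studied in \cite{PS} in connection with blow-up. We put $\xi=x/\sqrt t$, $r=|\xi|$, and look for a solution
\begin{equation}\label{vbar}
\bar\vv(t,x)=g(r)\,\frac xt\,.
\end{equation}
This field is a gradient, so $\Div\ee(\bar\vv)=\nabla\Div\bar\vv$, where $\Div\bar\vv=(3g+rg')/t$. Thus \eqref{toy} becomes
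\begin{equation}\label{ode}
\mu\Big(g''+\frac4rg'\Big)+\frac r2(1-3g)g'+g\Big(1-\frac52g\Big)=0,\qquad g(0)=g_0,\quad g'(0)=0.
\end{equation}
The constant solution $g=2/5$ corresponds to \eqref{explicit}.

\begin{lemma}[The profile]\label{lem-profile}
For $0<g_0<2/5$, problem \eqref{ode} has a global solution, $g(|\xi|)$ is smooth, and
\begin{equation}\label{g-prop}
0\le g\le\tfrac25,\qquad g'\le0,\qquad g+r|g'|\le C/(1+r^2).
\end{equation}
The limit $a(g_0)=\lim_{r\to\infty}r^2g(r)>0$ exists and is continuous in $g_0$. As $g_0\to2/5$, we have $g\to2/5$ locally uniformly and $a(g_0)\to\infty$.
\end{lemma}

\begin{proof}
Near $r=0$, solve
\[
g'(r)=-\frac1{\mu r^4}\int_0^rs^4\Big(\frac s2(1-3g)g'+g\Big(1-\frac52g\Big)\Big)\dd s
\]
by contraction in $C^1$. This also gives continuous dependence on $g_0$ on compact intervals of existence. Smoothness follows because \eqref{ode} is the radial form of a semilinear elliptic equation on $\R^5$.

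As long as $0<g<2/5$, the function $r^4g'(r)\exp\int_0^r\frac{s(1-3g)}{2\mu}\dd s$ decreases, so $g'<0$. By \eqref{ode}, the function
\[
H=\mu(3g+rg')+\tfrac12r^2g-\tfrac34r^2g^2\qquad\text{satisfies}\qquad H'=rg^2,\quad H(0)=3\mu g_0>0.
\]
At a first zero of $g$ we would have $H=\mu rg'\le0$, which is impossible. Hence $0<g\le g_0$. Since \eqref{ode} is linear in $g'$, the solution is global, and it decreases to some $g_\infty<2/5$. Choose $r_j\to\infty$ with $r_jg'(r_j)\to0$. Computing $\lim H(r_j)/r_j^2$ from $H'$ and from the definition of $H$ gives $\frac12g_\infty^2=\frac12g_\infty-\frac34g_\infty^2$. So $g_\infty=0$.

In terms of $h=r^2g$, we have
\begin{equation}\label{h-eq}
\frac\mu r\,h'+mh=H,\qquad H'=\frac{gh}r=\frac{h^2}{r^3},\qquad\text{where }\ m=\frac12-\frac34g+\frac\mu{r^2}>\frac15 .
\end{equation}
It follows that $h<5H$: this holds at $r=0$, and at a first point of equality we would have $h'<0<H'$. Fix $R$ with $g(R)<1/10$. For $r\ge R$ we get $H'\le H/(2r)$. Hence $H(r)\le H(R)\sqrt{r/R}$ and
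\begin{equation}\label{tail}
H'(r)\le25H(R)^2R^{-1}r^{-2}\qquad(r\ge R).
\end{equation}
So $H$ increases to a finite limit, which we call $a/2$. Then $h$ is bounded, $g=O(r^{-2})$ and $H-a/2=O(r^{-2})$. By \eqref{h-eq},
\[
\frac\mu r(h-a)'+m(h-a)=O(r^{-2}).
\]
Since $m>1/5$, variation of constants gives $h-a=O(r^{-2})$, and then $h'=O(r^{-1})$. Thus $rg'=h'/r-2g=O(r^{-2})$, which completes \eqref{g-prop}.

Finally, $a=6\mu g_0+2\int_0^\infty rg^2\dd r$. The bound \eqref{tail} is locally uniform in $g_0\in(0,2/5)$, so $a$ is continuous. As $g_0\to2/5$, continuous dependence gives $g\to2/5$ locally uniformly, and Fatou's lemma gives $a\to\infty$.
\end{proof}

In particular,
\begin{equation}\label{vbar-est}
|\bar\vv|^2+|\nabla\bar\vv|\le\frac C{t+|x|^2},\qquad\bar\vv(t)\to a\frac x{|x|^2}\ \text{ in }L^2_{\rm loc}(\R^3)\ \text{ as }t\to0.
\end{equation}
A function $q(t,x)=t^{-\lambda}\varPhi(\xi)$ solves $\dot q+\bar\vv{\cdot}\nabla q=\kappa\Delta q$ if and only if
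\begin{equation}\label{eig}
-\kappa\Delta\varPhi-\BB{\cdot}\nabla\varPhi=\lambda\varPhi,\qquad\text{where }\ \BB(\xi)=\big(\tfrac12-g(r)\big)\xi.
\end{equation}
We have $r/10\le|\BB|\le r/2$, and $\Div\BB$ is bounded with
\begin{equation}\label{divB}
\Div\BB=\tfrac32-3g-rg'\ge\tfrac32-3g_0\ge\tfrac3{10}.
\end{equation}

\begin{lemma}[The pressure mode]\label{lem-mode}
Problem \eqref{eig} has a smooth positive solution $\varPhi\in H^1(\R^3)$ with $\lambda\ge\frac32-3g_0$, and $\lambda\to3/10$ as $g_0\to2/5$.
\end{lemma}

\begin{proof}
Write $\BB=\kappa\nabla S$ with $S=\kappa^{-1}\int_0^rs(\frac12-g(s))\dd s\ge r^2/(20\kappa)$. The substitution $\varPhi=\e^{-S/2}\phi$ turns \eqref{eig} into
\[
-\kappa\Delta\phi+\Big(\frac{|\BB|^2}{4\kappa}+\frac{\Div\BB}2\Big)\phi=\lambda\phi.
\]
The potential is smooth and grows quadratically. This operator therefore has a compact resolvent and a smooth positive ground state $\phi\in H^1(\R^3)$. Its eigenvalue $\lambda$ is the minimum of
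\[
\|\phi\|_2^{-2}\int_{\R^3}\kappa\Big|\nabla\phi+\frac{\BB\phi}{2\kappa}\Big|^2+(\Div\BB)\phi^2\dd\xi .
\]
The lower bound follows from \eqref{divB}. The trial function $\e^{-S/2}$ gives
\[
\lambda\le\frac{\int(\Div\BB)\e^{-S}\dd\xi}{\int\e^{-S}\dd\xi}=\frac{\int|\BB|^2\e^{-S}\dd\xi}{\kappa\int\e^{-S}\dd\xi}
\ \longrightarrow\ \frac{\int r^2\e^{-r^2/(20\kappa)}\dd\xi}{100\kappa\int\e^{-r^2/(20\kappa)}\dd\xi}=\frac3{10}
\]
by dominated convergence, as $g\to2/5$ locally uniformly.
\end{proof}

Choose $g_*\in(0,2/5)$ such that $\lambda<1/3$ for all $g_0\in(g_*,2/5)$, and put $a_*=a(g_*)$. This number depends only on $\mu$ and $\kappa$. By Lemma~\ref{lem-profile}, every $a>a_*$ equals $a(g_0)$ for some such $g_0$. From now on we fix $a>a_*$ and the corresponding $g$, $\bar\vv$, $\lambda$, $\varPhi$ and $q$. Then
\begin{equation}\label{q-est}
\tfrac3{10}\le\lambda<\tfrac13,\qquad\|q(t)\|_2=Ct^{3/4-\lambda},\qquad\|q(t)\|_{H^1}\le Ct^{-1/12}\quad(0<t\le1).
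\end{equation}

\section{The state problem in three dimensions}\label{sec-state}

Let $x_0\in\Om$, and let $\chi\in C_{\rm c}^\infty(\Om;[0,1])$ be equal to $1$ near $x_0$. We consider the initial conditions
\begin{equation}\label{data}
z_0=\Big(\vv_*+a\chi\frac{x-x_0}{|x-x_0|^2}\,,\ p_0\Big)\qquad\text{with }\ (\vv_*,p_0)\in\WW\ \text{ and }\ a>a_*.
\end{equation}
They are dense in $\HH$, since $\WW$ is dense and the singular term tends to zero in $L^2$ when the support of $\chi$ shrinks to $x_0$.

\begin{theorem}[Non-uniqueness of the state]\label{thm-main}
Let $\varrho,\nu,\beta,\gamma>0$, $b\ge0$, $\sigma=\pm1$, let $z_0$ be as in \eqref{data}, and let $\uu\in L^2(I{\times}\Om;\R^3)$. There are $T_0\in(0,T]$ and weak solutions $z^c=(\vv^c,p^c)$, $c\in[-1,1]$, of \eqref{sys} on $[0,T_0]$, all with the data $z_0$ and $\uu$, such that:
\begin{enumerate}
\item[(i)] $z^c\in L^2(0,T_0;\WW)\cap H^1(0,T_0;\WW^*)$ and $\|z^c(t)\|_{H^1}\le Ct^{-1/4}$.
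\item[(ii)] As $t\to0$,
\begin{equation}\label{asympt}
t^\lambda p^c(t,x_0+\sqrt t\,\cdot\,)\to c\,\varPhi\qquad\text{in }L^2_{\rm loc}(\R^3).
\end{equation}
On every interval $(0,\delta)$, the pressures $p^c$, $p^{c'}$ are different if $c\ne c'$, and the velocities $\vv^c$, $\vv^{c'}$ are different if $|c|\ne|c'|$.
\item[(iii)] If $\sigma=-1$, each $z^c$ satisfies the energy equality \eqref{energy} on $[0,T_0]$ and extends to a Leray--Hopf solution on $I$.
\end{enumerate}
\end{theorem}

We may take $x_0=0$. The letter $A$ will also denote the operator on $\R^3$ given by the same bulk form. On $\Om$ as well as on $\R^3$,
\begin{equation}\label{semigroup}
\|\e^{-tA}f\|_2+t^{1/2}\|\e^{-tA}f\|_{H^1}\le C\min\big(\|f\|_2,\ t^{-1/4}\|f\|_{3/2}\big),\qquad0<t\le16.
\end{equation}
Indeed, the bound by $\|f\|_2$ follows from the spectral theorem. It implies $\|\e^{-tA}f\|_3\le Ct^{-1/4}\|f\|_2$. Duality and the semigroup property then give the other bound.

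Put $\bar z=(\bar\vv,0)$. We first study the linearized equation on $(0,\infty){\times}\R^3$,
\begin{equation}\label{lin}
\dot z+Az+M(t)z=f,\qquad M(t)z:=N(\bar z(t),z)+N(z,\bar z(t)).
\end{equation}
Note that $(0,q)$ solves it with $f=0$. We will need no information about the stability of its velocity part.

\begin{lemma}[A right inverse on the whole space]\label{lem-whole}
There are $\theta\in(\frac15,\frac14)$ and a linear operator $\mathcal G$ with the following property. If $\|f(t)\|_{3/2}\le t^{\theta-1/2}$ for a.a.\ $t>0$, then $z=\mathcal Gf$ solves \eqref{lin} and
\[
t^{-1/2}\|z(t)\|_2+\|\nabla z(t)\|_2\le Ct^{\theta-1/4}\qquad\text{for all }t>0.
\]
\end{lemma}

\begin{proof}
For $1\le t\le16$, $M(t)$ is a first-order operator whose coefficients are bounded and vanish at infinity. Given $z(1)\in L^2$ and $f\in L^\infty(1,16;L^{3/2})$, equation \eqref{lin} thus has a unique solution in $L^2(1,16;H^1)\cap H^1(1,16;H^{-1})$. It satisfies
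\begin{equation}\label{local}
\|z(t)\|_2+(t{-}1)^{1/2}\|z(t)\|_{H^1}\le C\big(\|z(1)\|_2+\|f\|_{L^\infty(1,16;L^{3/2})}\big).
\end{equation}
To see this, use Duhamel's formula. The contributions of $z(1)$ and $f$ are estimated by \eqref{semigroup}. That of $Mz\in L^2(1,16;L^2)$ is bounded in $H^1$ by $L^2$-maximal regularity.

Define $\RR$ on $L^2(\R^3;\R^4)$ by $\RR z(1)=2z(4,2\,\cdot)$, where $z$ solves \eqref{lin} with $f=0$. The same operator with $M$ omitted has norm at most $2^{-1/2}$. The two differ by a dilation of
\[
z(1)\mapsto\int_1^4\e^{-(4-s)A}M(s)z(s)\dd s,
\]
and we claim that this map is compact. If $z_j(1)\to0$ weakly in $L^2$, then $z_j(s)\to0$ weakly in $H^1$ for each $s>1$. For $s<4$, the operator $\e^{-(4-s)A}M(s):H^1\to L^2$ is compact, because both the symbol of $\e^{-(4-s)A}$ and the coefficients of $M(s)$ are bounded and vanish at infinity. So the integrand tends to zero in $L^2$. It is dominated by $C(s{-}1)^{-1/2}$, and the claim follows.

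By the analytic Fredholm theorem, $\RR$ has only finitely many spectral points of modulus at least $1$. Choose $\theta\in(\frac15,\frac14)$ such that none has modulus $4^\theta$. Let $P_-$ and $P_+$ be the spectral projections for the inside and the outside of this circle. They are real operators, and $\RR$ is invertible on the range of $P_+$.

Equation \eqref{lin} is invariant under the rescaling
\[
z_k(t,x)=2^kz(4^kt,2^kx),\qquad f_k(t,x)=8^kf(4^kt,2^kx),\qquad k\in\mathbb Z,
\]
and $\|f_k(t)\|_{3/2}\le4^{k\theta}$ for $t\ge1$. Define $z$ on $[4^k,4^{k+1}]$ by prescribing $z_k(1)=Z_k$. These pieces join continuously in $L^2$ exactly when
\[
Z_{k+1}=\RR Z_k+F_k,
\]
where $F_k$ is the value of $2z_k(4,2\,\cdot)$ obtained for $Z_k=0$. By \eqref{local}, $\|F_k\|_2\le C4^{k\theta}$. The recurrence is solved by
\[
Z_k=\sum_{j<k}\RR^{k-1-j}P_-F_j-\sum_{j\ge k}\RR^{k-1-j}P_+F_j .
\]
Both series converge geometrically, and $\|Z_k\|_2\le C4^{k\theta}$. Now \eqref{local} gives $\|z_k(t)\|_{H^1}\le C4^{k\theta}$ for $4\le t\le16$. Scaling back proves the lemma.
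\end{proof}

We keep this $\theta$. For $T_0\le\min(1,T)$, let $Y$ be the Banach space of measurable $f:(0,T_0)\to L^{3/2}(\Om;\R^4)$ with
\[
\|f\|_Y=\operatorname*{ess\,sup}_{0<t<T_0}\,t^{1/2-\theta}\|f(t)\|_{3/2}<\infty.
\]
On $\Om$, with values in $\WW^*$, we consider the operator
\[
L\zeta=\dot\zeta+A\zeta+N(\chi\bar z,\zeta)+N(\zeta,\chi\bar z).
\]
If $z$ solves \eqref{lin} on $\R^3$, then
\begin{equation}\label{cutoff}
\|(L(\chi z)-\chi f)(t)\|_2\le C\|z(t)\|_{H^1}
\end{equation}
with $C$ independent of $t$. Indeed, $L(\chi z)-\chi f$ is a first-order differential expression in $z$, made of the commutator of $A$ with $\chi$ and of terms containing $\bar z$ or $\nabla\bar z$. Its coefficients vanish near the origin and outside the support of $\chi$. They are therefore bounded uniformly in $t$, by \eqref{vbar-est}.

\begin{lemma}[An approximate right inverse on $\Om$]\label{lem-domain}
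There are linear operators $\mathcal Q$ and $\mathcal E$ on $Y$ such that $\zeta=\mathcal Qf$ takes values in $\WW$, satisfies $L\zeta=f+\mathcal Ef$ on $(0,T_0)$, and
\begin{equation}\label{Q-est}
t^{-1/2}\|\zeta(t)\|_2+\|\zeta(t)\|_{H^1}+\|\mathcal Ef(t)\|_{3/2}\le Ct^{\theta-1/4}\|f\|_Y
\end{equation}
with $C$ independent of $T_0$.
\end{lemma}

\begin{proof}
Extend $f$ by zero to $(0,\infty){\times}\R^3$. Take $\chi_1\in C_{\rm c}^\infty(\Om)$ equal to $1$ near the origin, with $\chi=1$ on its support. Using the semigroup on $\Om$, put
\[
\mathcal Qf=\chi\,\mathcal Gf+(1{-}\chi_1)\zeta_1,\qquad\zeta_1(t)=\int_0^t\e^{-(t-s)A}(1{-}\chi)f(s)\dd s .
\]
By Lemma~\ref{lem-whole} and \eqref{semigroup}, both $\mathcal Gf$ and $\zeta_1$ obey the bounds required of $\zeta$. The error $L(\chi\mathcal Gf)-\chi f$ is estimated by \eqref{cutoff}. Since $(1{-}\chi_1)(1{-}\chi)=1{-}\chi$, the error $L((1{-}\chi_1)\zeta_1)-(1{-}\chi)f$ is a first-order expression in $\zeta_1$. Its coefficients again vanish near the origin and are uniformly bounded. As $L^2(\Om)\subset L^{3/2}(\Om)$, the sum $\mathcal Ef$ of the two errors satisfies \eqref{Q-est}.
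\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $y$ solve $\dot y+Ay=(\uu/\varrho,0)$ on $\Om$ with $y(0)=(\vv_*,p_0)\in\WW$. By $L^2$-maximal regularity, $y\in C(I;\WW)$. We seek
\begin{equation}\label{ansatz}
z^c=\chi\bar z+w+\zeta,\qquad\text{where }\ w=y+c\,(0,\chi q).
\end{equation}
By \eqref{vbar-est} and \eqref{q-est}, uniformly for $|c|\le1$,
\[
\|\chi\bar z(t)\|_{H^1}\le Ct^{-1/4},\qquad\|w(t)\|_{H^1}\le Ct^{-1/12}.
\]
The residual of $\chi\bar z+w$ in \eqref{abstract} is
\begin{align*}
f_0={}&\big[\chi\dot{\bar z}+A(\chi\bar z)+N(\chi\bar z,\chi\bar z)\big]+cL(0,\chi q)\\
&+N(\chi\bar z,y)+N(y,\chi\bar z)+N(w,w)+K(\chi\bar z+w).
\end{align*}
Since $\bar\vv$ solves \eqref{toy}, the bracket vanishes near the origin and elsewhere involves only $\bar\vv$, $\nabla\bar\vv$ and the cut-off. So it is uniformly bounded. The next term is $O(t^{-1/12})$ in $L^2$ by \eqref{cutoff}. The remaining terms are $O(t^{-1/4})$ in $L^{3/2}$, by \eqref{N-est} and the bounds above. Hence $\|f_0\|_Y\le CT_0^{1/4-\theta}$.

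With $\zeta=\mathcal Qf$, the function \eqref{ansatz} solves the equation in \eqref{abstract} on $(0,T_0)$ provided that $f$ is a fixed point of
\[
\mathcal T(f)=-f_0-\mathcal Ef-K\zeta-N(w,\zeta)-N(\zeta,w)-N(\zeta,\zeta).
\]
For $f$ and $\tilde f$ in the unit ball of $Y$, estimates \eqref{N-est} and \eqref{Q-est} give
\[
\|\mathcal T(f)-\mathcal T(\tilde f)\|_Y\le C\big(T_0^{1/4}+T_0^{1/6}+T_0^\theta\big)\|f-\tilde f\|_Y .
\]
Also $\|\mathcal T(0)\|_Y\le CT_0^{1/4-\theta}$. For $T_0$ small and independent of $c$, the map $\mathcal T$ is therefore a contraction of the unit ball. Its fixed point defines $z^c$, and
\begin{equation}\label{zeta}
\|\zeta(t)\|_2\le Ct^{\theta+1/4},\qquad\|\zeta(t)\|_{H^1}\le Ct^{\theta-1/4}.
\end{equation}

(i) We have $\|z^c(t)\|_{H^1}\le Ct^{-1/4}$. By \eqref{vbar-est}, \eqref{q-est} and \eqref{zeta}, $z^c(t)\to z_0$ in $\HH$ as $t\to0$. The second estimate in \eqref{N-est} gives $\|N(z^c,z^c)\|_{6/5}\le Ct^{-3/8}$, which is square integrable. Hence $\dot z^c\in L^2(0,T_0;\WW^*)$.

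(ii) Under the rescaling in \eqref{asympt}, the term $c\chi q$ tends to $c\varPhi$. The contribution of $y$ is $O(t^{\lambda-1/4})$ in $L^6$, and that of $\zeta$ is $O(t^{\lambda+\theta-1/2})$ in $L^2$. Both vanish because $\lambda\ge3/10$ and $\theta>1/5$. This proves \eqref{asympt}, which distinguishes the pressures.

Suppose that $\vv^c=\vv^{c'}$ on $(0,\delta)$. By \eqref{sys-v}, the function $p^c-p^{c'}+\frac{\sigma\beta}2((p^c)^2-(p^{c'})^2)$ is then constant in space for a.a.\ $t<\delta$. Multiplying it by $t^{2\lambda}$ and using \eqref{asympt}, we find that $(c^2-c'^2)\varPhi^2$ is constant. As $0<\varPhi\in L^2(\R^3)$, this forces $|c|=|c'|$.

(iii) By (i), we may test \eqref{abstract} by $(\varrho\vv^c,\beta p^c)$, which gives \eqref{energy}. We continue $z^c$ from $T_0$ by Proposition~\ref{prop-ex}(i).
\end{proof}

\section{Optimal control in the three-dimensional case}\label{sec-control}

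Since the control need not determine the state, a control problem has to specify which states are admissible. By Theorem~\ref{thm-main}(iii), the energy balance does not single one out. Lemma~\ref{lem-mass} and Proposition~\ref{prop-ex}(i) suggest imposing \eqref{mass} as well. We first determine which of our solutions satisfy it.

\begin{theorem}[The mass inequality leaves a continuum]\label{thm-mass}
In the setting of Theorem~\ref{thm-main}, let $\e^{\beta p_0}\in L^1(\Om)$.
\begin{enumerate}
\item[(i)] If $c>0$, then $\int_\Om\e^{\beta p^c(t)}\dd x\to\infty$ as $t\to0$.
\item[(ii)] If $c\le0$, then $z^c$ satisfies \eqref{mass} on $[0,T_0]$. For $\sigma=-1$, its continuation satisfies \eqref{mass} on $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{asympt}, the mean of $p^c(t)$ over $\{|x|<\sqrt t\}$ is at least $c_1t^{-\lambda}$ for small $t$, with $c_1>0$. By Jensen's inequality, the mass is at least $t^{3/2}\exp(\beta c_1t^{-\lambda})$.

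(ii) Let $y_p$ be the pressure component of $y$. It solves \eqref{sys-p} with zero velocity. For $s>0$, let $p_s$ solve the linear equation \eqref{sys-p} on $[s,T_0]$ with the velocity $\vv^c\in L^\infty(s,T_0;H^1)$ and with $p_s(s)=y_p(s)$. Lemma~\ref{lem-mass}, applied first to $y_p$ and then to $p_s$, shows that $p_s$ satisfies \eqref{mass}.

Put $d=(p^c-p_s)^+$. Since $c\chi q\le0$, \eqref{ansatz} and \eqref{zeta} give
\begin{equation}\label{d-init}
\|d(s)\|_2^2\le Cs^{2\theta+1/2},\qquad\text{where }\ 2\theta+\tfrac12>\tfrac9{10}.
\end{equation}
We show that $\|d(t)\|_2^2$ grows at most like $(t/s)^{9/10+\varepsilon}$ for every $\varepsilon>0$.

Choose $R$ with $g(R)\le1/10$. Take a smooth compactly supported $\eta:[0,\infty)\to[0,1]$ with $\eta=1$ on $[0,R]$ and $r|\eta'(r)|\le1$. Define
\[
\psi(t,x)=\exp\Big(\frac1\kappa\int_0^{|x|/\sqrt t}\eta(r)\,r\big(\tfrac12-g(r)\big)\dd r\Big),\qquad
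\mm=\nabla\log\psi=\frac{\eta\BB}{\kappa\sqrt t}.
\]
Then $1\le\psi\le C$ and
\[
\dot\psi+\bar\vv{\cdot}\nabla\psi=-\frac{\eta|\BB|^2}{\kappa t}\psi\le-\kappa|\mm|^2\psi .
\]
Fix $t_1\in(0,T_0]$ such that $\chi=1$ on the support of $\mm(t)$ for $t\le t_1$, and let $s<t\le t_1$. Write $\vv^c=\chi\bar\vv+\hat\vv$, so that $\|\hat\vv(t)\|_6\le Ct^{\theta-1/4}$.

The difference $p^c-p_s$ solves the homogeneous convection-diffusion equation with velocity $\vv^c$. We test it by $2\psi d$. With $\phi=\sqrt\psi\,d$, we have $\nabla d{\cdot}\nabla(\psi d)=|\nabla\phi|^2-\frac14|\mm|^2\phi^2$. Therefore
\begin{align*}
\ddt\int_\Om\psi d^2\dd x+2\int_\Om\psi d\,\hat\vv{\cdot}\nabla d\dd x
&\le\int_\Om\phi^2\Div(\chi\bar\vv)-\frac\kappa2|\mm|^2\phi^2-2\kappa|\nabla\phi|^2\dd x\\
&=\int_\Om\phi^2\big(\Div(\chi\bar\vv)-\kappa\Div\mm\big)-2\kappa\Big|\nabla\phi+\frac{\mm\phi}2\Big|^2\dd x .
\end{align*}
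By \eqref{g-prop} and \eqref{vbar-est}, $\Div(\chi\bar\vv)\le C+3g/t$. Hence
\[
\Div(\chi\bar\vv)-\kappa\Div\mm\le C+\frac1t\Big(3g-\eta\Div\BB-r\eta'\big(\tfrac12-g\big)\Big)\le C+\frac9{10\,t}.
\]
Indeed, by \eqref{divB}, the bracket is at most $\frac65-\frac3{10}$ for $r\le R$ and at most $\frac3{10}+\frac12$ for $r>R$. The test by $2d$ gives likewise
\[
\ddt\int_\Om d^2\dd x+2\int_\Om d\,\hat\vv{\cdot}\nabla d\dd x+2\kappa\|\nabla d\|_2^2\le\Big(C+\frac6{5t}\Big)\|d\|_2^2 .
\]
We add $\varepsilon$ times this inequality to the weighted one. The terms with $\hat\vv$ are bounded by
\[
C\|\hat\vv\|_6\|d\|_3\|\nabla d\|_2\le2\varepsilon\kappa\|\nabla d\|_2^2+C_\varepsilon\big(1+\|\hat\vv\|_6^4\big)\|d\|_2^2 .
\]
Since $\psi\ge1$, the quantity $D=\int_\Om(\psi+\varepsilon)d^2\dd x$ satisfies
\[
\dot D\le\Big(\frac{9/10+\varepsilon}t+C_\varepsilon t^{4\theta-1}\Big)D .
\]
The last coefficient is integrable at zero. Choose $0<\varepsilon<2\theta-2/5$. Then \eqref{d-init} yields, for fixed $t\le t_1$,
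\[
\|(p^c(t)-p_s(t))^+\|_2^2\le C(t/s)^{9/10+\varepsilon}s^{2\theta+1/2}\to0\qquad\text{as }s\to0.
\]
Along a subsequence, $p^c(t)\le\liminf p_s(t)$ a.e.\ on $\Om$, and Fatou's lemma gives \eqref{mass} for $t\le t_1$. Lemma~\ref{lem-mass} carries it to $[t_1,T_0]$. For $\sigma=-1$, Proposition~\ref{prop-ex}(i) carries it to $[T_0,T]$.
\end{proof}

The solutions with $c>0$ have a consequence for optimization. Let $\sigma=-1$ and consider the quadratic cost of \cite{R21},
\begin{align*}
J(\uu,\vv,p)={}&\frac12\int_0^T\!\!\int_\Om k_1|\vv{-}\vv_{\rm d}|^2+k_2|p{-}p_{\rm d}|^2+k_3|\uu|^2\dd x\dd t\\
&+\frac12\int_0^T\!\!\int_\Ga k_4|\vv{-}\vv_\Ga|^2+k_5|p{-}p_\Ga|^2\dd S\dd t\\
&+\frac12\int_\Om k_6|\vv(T){-}\vv_T|^2+k_7|p(T){-}p_T|^2\dd x,
\end{align*}
with weights $k_i\ge0$. Let $J_{\rm LH}$ be its infimum over all $\uu\in L^2(I{\times}\Om;\R^3)$ and all corresponding Leray--Hopf solutions.

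Let $J_{\rm reg}$ be its infimum over all such $\uu$ and all weakly continuous $(\vv,p):I\to\HH$ in $L^2(I;\WW)$ for which $\vv\in L^4(I;H^1)$ and $p$ solves \eqref{sys-p} with $p(0)=p_0$. Here we impose neither a momentum equation nor an initial velocity.

The multipolar model of \cite[Remark 5.1]{R21} adds a fourth-order viscosity with a coefficient $\nu_1>0$ to the momentum equation and keeps \eqref{sys-p}. Its velocities lie in $L^\infty(I;L^2)\cap L^2(I;H^2)\subset L^4(I;H^1)$. Its optimal value $J_{\nu_1}$ therefore satisfies $J_{\nu_1}\ge J_{\rm reg}$.

\begin{theorem}[A Lavrentiev-type gap]\label{thm-gap}
Let $\sigma=-1$ and $k_2>0$, and let $z_0$ be as in \eqref{data} with $\e^{\beta p_0}\in L^1(\Om)$. Let $z^1=(\vv^1,p^1)$ be the Leray--Hopf solution of Theorem~\ref{thm-main} for $c=1$ and $\uu=0$. Let all targets except $p_{\rm d}$ be the corresponding components, traces and terminal values of $z^1$. Then there is $\delta>0$ such that, whenever $\|p_{\rm d}-p^1\|_{L^2(I\times\Om)}\le\delta$,
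\[
J_{\rm LH}\le\tfrac12k_2\delta^2<2k_2\delta^2\le J_{\rm reg}\le\inf_{\nu_1>0}J_{\nu_1}.
\]
\end{theorem}

\begin{proof}
The set $\mathcal C$ of all $p\in L^2(I{\times}\Om)$ that satisfy \eqref{mass} for a.a.\ $t$ is nonempty, and it is closed by Fatou's lemma. By Theorem~\ref{thm-mass}(i), $p^1\notin\mathcal C$. Let $3\delta$ be the distance from $p^1$ to $\mathcal C$. The competitor $(0,\vv^1,p^1)$ gives $J_{\rm LH}\le\frac12k_2\delta^2$. By Lemma~\ref{lem-mass}, each competitor for $J_{\rm reg}$ has $p\in\mathcal C$, and hence $\|p-p_{\rm d}\|_{L^2(I\times\Om)}\ge2\delta$.
\end{proof}

\section{Concluding remarks}\label{sec-rem}

\begin{remark}[\textsl{Regular initial conditions and rougher controls}]
The singularity can be moved from the initial velocity to the control. Replace the solution of \eqref{ode} by $g(r)=\frac25\eta_0(r/R_0)$, where $\eta_0$ is smooth and nonincreasing, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Then \eqref{g-prop} and \eqref{divB} hold, and so does \eqref{vbar-est} with $a=0$. For large $R_0$, the proof of Lemma~\ref{lem-mode} gives \eqref{q-est}. The field \eqref{vbar} now solves \eqref{toy} with a force $t^{-3/2}{\bm F}(\xi)$, where ${\bm F}\in C_{\rm c}^\infty(\R^3;\R^3)$.

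The proofs of Theorems~\ref{thm-main} and~\ref{thm-mass} then apply unchanged to every $z_0\in\WW$, including the fluid at rest, with the control
\[
\uu+\varrho\,1_{(0,T_0)}(t)\,t^{-3/2}{\bm F}\big((x{-}x_0)/\sqrt t\big).
\]
The added term is not square integrable. As $T_0\to0$, it tends to zero in $L^2(I;L^{6/5})$ and in $L^s(I;L^2)$ for every $1\le s<4/3$. Such forces are admitted in \cite{R20}.
\end{remark}

\begin{remark}[\textsl{Sharpness and continuous dependence}]
By Theorem~\ref{thm-main}(i), the function $t\mapsto\|z^c(t)\|_{H^1}$ lies in weak $L^4$. So Proposition~\ref{prop-ex}(ii) fails if $L^4$ is replaced by weak $L^4$, and by Theorem~\ref{thm-mass}(i) so does Lemma~\ref{lem-mass}.

Regular solutions are affected too. As $s\to0$, the states $z^0(s)$ and $z^{-1}(s)$ both converge to $z_0$ in $\HH$. For $\uu=0$, the unique solutions in $L^4(0,T_0/2;\WW)$ starting from them are $z^0(s{+}\cdot)$ and $z^{-1}(s{+}\cdot)$, and these have different limits in $C([0,T_0/2];\HH)$. The solution mapping of regular flows therefore has no continuous extension to $\HH$.
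\end{remark}

\begin{remark}[\textsl{Coupled models}]
The Cahn--Hilliard and magneto-hydrodynamic systems of \cite[Section 5]{R21} reduce to \eqref{sys} when the concentration is at equilibrium or the magnetic field vanishes. Their Newtonian three-dimensional versions inherit the non-uniqueness of Theorem~\ref{thm-main}.
\end{remark}

\begin{remark}[\textsl{Limitations}]
The initial velocity in \eqref{data} is unbounded and not solenoidal, and for $c\ne0$ the pressure is unbounded as $t\to0$. These flows are admissible in the weak theory, but they leave the regime $\beta|p|\ll1$ which motivates the model. We do not decide uniqueness for smooth initial conditions with an $L^2$-control, nor among solutions with bounded pressure. We also do not decide whether a gap as in Theorem~\ref{thm-gap} remains when \eqref{mass} is imposed on the Leray--Hopf states.
\end{remark}

\end{document}
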